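# Sharp second-order tests for strict minima of order two in multiobjective optimization with degenerate equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine which curves must be examined to recognize a strict local minimum of order two of a multiobjective problem in $\mathbb R^n$ with inequality constraints and $r$ degenerate equality constraints. The objectives and the active inequality constraints are twice differentiable. The equality constraint map is of class $C^3$, has zero derivative at the reference point $\bar x$, and is 2-regular there. A second-order constraint qualification is assumed in every critical direction $v$. We show that testing $\bar x$ along parabolas is not enough, and we consider the test along feasible points $\bar x+tv+O(t^{1+1/\kappa})$. This test is necessary and sufficient for all problems with $r=1$ if and only if $\kappa\ge2$, and for all problems with $r=2$ if and only if $\kappa\ge6$. For $r\ge3$, no $\kappa$ works in all dimensions. For $r=1$, we also give a necessary and sufficient condition of Kuhn-Tucker type.

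**Keywords** Strict local minimum of order two · Multiobjective optimization · Degenerate equality constraints · 2-regularity · No-gap second-order conditions

**Mathematics Subject Classification** 90C29 · 90C46 · 49K27 · 14P10

## 1 Introduction

We study the problem

$$\text{Minimize } f(x) \text{ subject to } g_i(x)\le0,\ i=1,\dots,m, \text{ and } h(x)=0, \tag{$P_1$}$$

where $f=(f_1,\dots,f_p):U\to\mathbb R^p$, $g_i:U\to\mathbb R$, $h:U\to\mathbb R^r$, and $U\subseteq\mathbb R^n$ is open. At the reference point $\bar x$, we have $h'(\bar x)=0$, and $h$ is 2-regular in the sense of Tret'yakov, [21].

Constantin, [11,12], obtained necessary conditions for weak local minima and for strict local minima of order two of $(P_1)$ with locally Lipschitz objectives and inequality constraints. These conditions examine the problem along curves $\bar x+tv+\frac{t^2}2w+o(t^2)$. For smooth problems with regular constraints, such parabolas also give sufficient conditions (Ben-Tal-Zowe, [5], Bonnans-Shapiro, [7]). It is natural to ask whether this remains true for 2-regular constraints and, if it does not, how far from parabolas one has to go.

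For degenerate problems with one objective and only equality constraints, necessary conditions and sufficient conditions are given in [8,21]. For problems that also have inequality or conic constraints, we refer to Arutyunov, [1], Izmailov-Solodov, [16], Avakov-Arutyunov-Izmailov, [2], and Gfrerer, [14]. Parabolas are known to be inadequate for general constraint sets ([7], Example 3.84). For such sets, second-order conditions are formulated through second subderivatives or curvature functionals (Rockafellar-Wets, [20], Christof-Wachsmuth, [10], Benko et al., [4]). These quantities are defined by all sequences tangent to a direction, and do not indicate which sequences matter. To our knowledge, that question has not been considered for 2-regular constraints.

In this paper, we answer it for twice differentiable objectives and inequality constraints, for $h$ of class $C^3$, and under the constraint qualification $(C_1)$ of [12]. We test $\bar x$ along feasible points $\bar x+tv+O(t^{1+1/\kappa})$, so that $\kappa=1$ corresponds to parabolas. The least $\kappa$ for which the test characterizes strict local minima of order two, for all $n$, $p$ and $m$, is as follows.

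| Number of degenerate equations | Least $\kappa$ | Deviation from the ray $\bar x+tv$ |
|---|---|---|
| $r=1$ | $2$ | $t^{3/2}$ |
| $r=2$ | $6$ | $t^{7/6}$ |
| $r\ge3$ | none | no fixed power |

Parabolas fail because the quadratic cone that approximates the constraint set may be tangent to the polyhedral cone of directions of nonincrease. For two equations, the resulting exponent is larger than the Bézout number $4$ of two quadrics.

The main step is Lemma 3, which bounds the order of growth of a linear function on a polyhedral cone cut by at most two quadrics. For one quadric, it is related to the error bound of Luo-Sturm, [19]. General effective Łojasiewicz inequalities (Kollár, [18], Basu-Mohammad-Nezhad, [3]) have exponents that depend on the dimension, so they cannot replace it.

In Sect. 2, we define the tests. In Sect. 3, we give a Kuhn-Tucker characterization for one degenerate equation. In Sect. 4, we prove that $\kappa=6$ suffices for two equations. In Sect. 5, we show that all the entries of the table are sharp.

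## 2 Preliminaries

Let $S$ be the feasible set of $(P_1)$, let $\bar x\in S$, and put $D_h=\{x\in U:h(x)=0\}$ and $I(\bar x)=\{i:g_i(\bar x)=0\}$. Derivatives written without a base point are taken at $\bar x$. We denote

$$Q(u)=h''(u,u),\qquad F(x)=\max_{1\le k\le p}\big(f_k(x)-f_k(\bar x)\big).$$

The point $\bar x$ is a weak local minimum if $F\ge0$ on $S$ near $\bar x$. It is a strict local minimum if $F>0$ on $S\setminus\{\bar x\}$ near $\bar x$. It is a strict local minimum of order two if, for some $\alpha>0$,

$$F(x)\ge\alpha\|x-\bar x\|^2\quad\text{for all }x\in S\text{ near }\bar x.$$

This agrees with the definition of Jiménez, [17], because the distance from $f(x)-f(\bar x)$ to $-\mathbb R^p_+$ lies between $\max\{F(x),0\}$ and $\sqrt p\,\max\{F(x),0\}$.

We work under the following hypothesis.

**(H)** The functions $f_k$ and $g_i$, $i\in I(\bar x)$, are twice Fréchet differentiable at $\bar x$, and the other $g_i$ are continuous at $\bar x$. The map $h$ is of class $C^3$ near $\bar x$, $h'(\bar x)=0$, and $h$ is 2-regular at $\bar x$, that is, $h''(v,\cdot)$ is onto whenever $v\ne0$ and $Q(v)=0$.

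The set of nonzero critical directions is

$$\mathcal K=\{v\neq0:\ f_k'v\le0\ \ \forall k,\quad g_i'v\le0\ \ \forall i\in I(\bar x),\quad Q(v)=0\}.$$

For $v\in\mathcal K$, let $K(\bar x;v)=\{k:f_k'v=0\}$ and $I(\bar x;v)=\{i\in I(\bar x):g_i'v=0\}$. For a function $\varphi$ twice differentiable at $\bar x$, we write $\varphi[v,w]=\varphi'w+\varphi''(v,v)$. We often use the equation

$$3h''(v,w)+h'''(v,v,v)=0. \tag{1}$$

Under (H), the constraint qualification of [12] reads as follows.

**$(C_1)$** There is a solution $w$ of (1) with $g_i[v,w]<0$ for all $i\in I(\bar x;v)$.

It holds automatically when there are no inequality constraints.

**Theorem 1** (Constantin, Theorem 11, [12], under (H)) *If $\bar x$ is a strict local minimum of order two and $v\in\mathcal K$, then no solution $w$ of (1) satisfies $f_k[v,w]\le0$ for all $k\in K(\bar x;v)$ and $g_i[v,w]<0$ for all $i\in I(\bar x;v)$.*

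**Definition 1** Let $v\in\mathcal K$, $\kappa\ge1$, $x_j\in S$ and $t_j\to0^+$. The sequence $(x_j,t_j)$ is *tangent to $v$* if $x_j=\bar x+t_jv+o(t_j)$. It is *of type $\kappa$* if

$$x_j=\bar x+t_jv+O\big(t_j^{1+1/\kappa}\big).$$

Its *growth* is $\liminf_j 2F(x_j)/t_j^2$. We denote by $\gamma(v)$ the infimum of the growths of all tangent sequences, and by $\gamma_\kappa(v)$ the infimum over the sequences of type $\kappa$. We say that $\bar x$ *passes the test* $(T_\kappa)$ if $\gamma_\kappa(v)>0$ for every $v\in\mathcal K$.

Clearly $\gamma\le\gamma_\kappa\le\gamma_1$, and $\gamma_\kappa$ is nonincreasing in $\kappa$. All these functions are positively homogeneous of degree two. The number $\gamma(v)$ is a second subderivative, and the equality $\gamma=\gamma_1$ is a form of parabolic regularity ([20], Chapter 13).

Along a sequence with $x_j=\bar x+t_jv+o(t_j)$, we have $(f_k(x_j)-f_k(\bar x))/t_j^2\to-\infty$ for $k\notin K(\bar x;v)$, and $g_i(x_j)<0$ for $i\notin I(\bar x;v)$ and large $j$. These indices can therefore be ignored. Whenever $v$ is fixed below, $k$ ranges over $K(\bar x;v)$ and $i$ over $I(\bar x;v)$.

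The next lemma is standard.

**Lemma 1** *Under (H), $\bar x$ is a strict local minimum of order two if and only if $\gamma(v)>0$ for every $v\in\mathcal K$. In particular, each test $(T_\kappa)$ is necessary.*

*Proof* Quadratic growth with constant $\alpha$ gives $\gamma(v)\ge2\alpha\|v\|^2$. If quadratic growth fails, there are $x_j\in S\setminus\{\bar x\}$ with $t_j:=\|x_j-\bar x\|\to0$ and $F(x_j)\le t_j^2/j$. Along a subsequence, $(x_j-\bar x)/t_j\to v$. Taylor's formula gives $v\in\mathcal K$, and $\gamma(v)\le0$. □

We now compare $D_h$ with the cone $\{Q=0\}$ by the classical blowing-up substitution $x=\bar x+tu$ (see [9]).

**Lemma 2** *Assume (H). Let $v\in\mathcal K$, $w\in\mathbb R^n$ and $t_j\to0^+$.*

*i) If $d_j\to0$ and $3Q(v+d_j)+t_j\big[3h''(v,w)+h'''(v,v,v)\big]=o(t_j)$, then for large $j$ there are $x_j\in D_h$ with*

$$x_j=\bar x+t_j(v+d_j)+\tfrac12t_j^2w+o(t_j^2). \tag{2}$$

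*ii) If $w$ solves (1), $x_j\in D_h$ and $x_j=\bar x+t_jv+o(t_j)$, then (2) holds for some $d_j\to0$ with $Q(v+d_j)=0$.*

*iii) If (2) holds with $d_j\to0$, and $\varphi$ is twice differentiable at $\bar x$ with $\varphi'v=0$, then*

$$\frac{2(\varphi(x_j)-\varphi(\bar x))}{t_j^2}=\frac{2\varphi'd_j}{t_j}+\varphi[v,w]+o(1). \tag{3}$$

*Proof* Put $H(t,u)=2t^{-2}h(\bar x+tu)$ for $t>0$, and $H(0,u)=Q(u)$. As $(t,u)\to(0,v)$,

$$H(t,u)=Q(u)+\tfrac t3h'''(v,v,v)+o(t),\qquad D_uH(t,u)\to2h''(v,\cdot).$$

Let $R$ be a right inverse of $2h''(v,\cdot)$. For $(t,u)$ near $(0,v)$, the map $y\mapsto y-H(t,u+Ry)$ is a $\frac12$-contraction of a fixed small ball. Hence $H(t,\cdot)$ has a zero within distance $2\|R\|\,\|H(t,u)\|$ of $u$.

In i), we have $H(t_j,v+d_j+t_jw/2)=o(t_j)$, and the estimate gives (2). In ii), put $u_j=(x_j-\bar x)/t_j$. Then $H(t_j,u_j)=0$ and (1) give $Q(u_j-t_jw/2)=o(t_j)$, and we apply the estimate with $t=0$. Part iii) is Taylor's formula. □

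**Remark 1** A solution of the system in Theorem 1 gives, by Lemma 2 with $d_j=0$, a sequence of type $1$ with nonpositive growth. Thus $(T_1)$ implies the conclusion of Theorem 1.

Conversely, every sequence of type $1$ has a subsequence of the form (2) with $d_j=0$ and with $w$ solving (1). So, without inequality constraints, $\gamma_1(v)$ is the value of the linear program $\min\{\max_kf_k[v,w]:w\text{ solves (1)}\}$. In that case, $(T_1)$ is exactly the conclusion of Theorem 1.

## 3 Kuhn-Tucker necessary and sufficient conditions for $(P_1)$ with one degenerate equality constraint

For $v\in\mathcal K$, let $\Lambda(v)$ be the set of multipliers $(\lambda,\mu,\nu)$ with $\lambda_k\ge0$, $\sum_k\lambda_k=1$, $\mu_i\ge0$, $\nu\in\mathbb R^r$, and

$$\sum_k\lambda_kf_k'+\sum_i\mu_ig_i'+3\langle\nu,h''(v,\cdot)\rangle=0. \tag{4}$$

For such multipliers, put

$$e=\sum_k\lambda_kf_k''(v,v)+\sum_i\mu_ig_i''(v,v)+\langle\nu,h'''(v,v,v)\rangle .$$

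The Kuhn-Tucker conditions of [12] assert that, at a weak local minimum and under $(C_1)$, some element of $\Lambda(v)$ has $e\ge0$. We add a sign condition on $\nu$, which involves the polyhedral cone

$$C(v)=\{d:\ f_k'd\le0\ \ \forall k,\quad g_i'd\le0\ \ \forall i,\quad h''(v,d)=0\}.$$

A maximum over the empty set is $-\infty$.

**Theorem 2** *Assume (H), and let $(C_1)$ hold in the direction $v\in\mathcal K$.*

*i) For every $r$ and every $d\in C(v)$,*
$$\gamma_2(v)\le\max\{e:(\lambda,\mu,\nu)\in\Lambda(v),\ \langle\nu,Q(d)\rangle\ge0\}.$$

*ii) If $r=1$, then*
$$\gamma(v)=\gamma_2(v)=\max\{e:(\lambda,\mu,\nu)\in\Lambda(v),\ \nu Q\ge0\text{ on }C(v)\}.$$

*Consequently, if $r=1$ and $(C_1)$ holds in every direction of $\mathcal K$, then $\bar x$ is a strict local minimum of order two if and only if, for every $v\in\mathcal K$, some element of $\Lambda(v)$ satisfies $e>0$ and $\nu Q\ge0$ on $C(v)$.*

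*Proof* Let $M\subseteq Q(C(v))$ be a polyhedral cone. Consider the linear program of minimizing $\theta$ over the triples $(\theta,w,y)$ with

$$f_k[v,w]\le\theta,\qquad g_i[v,w]\le0,\qquad 3h''(v,w)+h'''(v,v,v)+3y=0,\qquad y\in M.$$

By $(C_1)$, it has a feasible point with $y=0$ and all $g_i[v,w]<0$. By duality, its value is the maximum of $e$ over the elements of $\Lambda(v)$ with $\langle\nu,\cdot\rangle\ge0$ on $M$. By convexity, this value is approached by feasible points with all $g_i[v,w]<0$.

Take such a point, and write $y=Q(d)$ with $d\in C(v)$. For $d_j=\sqrt{t_j}\,d$, we have $Q(v+d_j)=t_jy$, so Lemma 2, i) applies. By (3), the resulting sequence is feasible for large $j$ and has growth at most $\theta$. It is of type $2$. Hence $\gamma_2(v)$ does not exceed the value of the program.

The choice $M=\mathbb R_+Q(d)$ proves i). If $r=1$, then $Q(C(v))$ is $\{0\}$, a half-line or $\mathbb R$, and we may take $M=Q(C(v))$. This bounds $\gamma_2(v)$ by the maximum in ii).

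It remains to show that $e\le\gamma(v)$ when $r=1$ and $\nu Q\ge0$ on $C(v)$. Take a tangent sequence with $2F(x_j)/t_j^2\le\theta$ for some real $\theta$. Fix a solution $w$ of (1), and let $d_j$ be given by Lemma 2, ii). Then

$$2h''(v,d_j)=-Q(d_j),$$

and (3) shows that $f_k'd_j$ and $g_i'd_j$ are bounded above by a constant times $t_j$. By Hoffman's error bound for linear inequalities, [15], there are $\tilde d_j\in C(v)$ with $\|d_j-\tilde d_j\|=O(t_j+|Q(d_j)|)$. Since $d_j,\tilde d_j\to0$,

$$\nu Q(d_j)\ge\nu Q(\tilde d_j)-o(1)\,(t_j+|Q(d_j)|).$$

Here $\nu Q(\tilde d_j)\ge0$ and $Q$ is scalar, so $\liminf_j\nu Q(d_j)/t_j\ge0$.

We multiply the relations (3) for $f_k$ and $g_i$ by $\lambda_k$ and $\mu_i$, and add them. Using (1) and (4), we obtain

$$\frac{3\nu Q(d_j)}{t_j}+e\le\theta+o(1).$$

Thus $e\le\theta$, which proves ii). The last assertion follows from Lemma 1. □

The sign condition cannot be omitted, even with two objectives.

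**Example 1** Let $\bar x=0\in\mathbb R^3$ and

$$f_1(x)=x_3-2x_1^2,\qquad f_2(x)=-x_3+x_1^2,\qquad h(x)=x_1x_3-x_2^2.$$

The form $h$ is nondegenerate, hence 2-regular, and $\mathcal K=\{(v_1,0,0):v_1\ne0\}$. Along a sequence of type $\kappa<2$, we have $x_3=x_2^2/x_1=O(t^{1+2/\kappa})=o(t^2)$. Therefore $\gamma_\kappa(v)=2v_1^2>0$, and $\bar x$ passes $(T_\kappa)$ for every $\kappa<2$.

However, both objectives equal $-t^2/2$ at the feasible point $\big(t,\sqrt{3/2}\,t^{3/2},\tfrac32t^2\big)$. So $\bar x$ is not even a weak local minimum.

For $v=(1,0,0)$, the multipliers satisfy $\lambda_1-\lambda_2+3\nu=0$, and $e=2\lambda_2-4\lambda_1$ can be as large as $2$. The sign condition requires $\nu\le0$, which lowers the maximum to $\gamma(v)=-1$.

## 4 Necessary and sufficient conditions for $(P_1)$ with two degenerate equality constraints

Put $\kappa_1=2$ and $\kappa_2=6$. We use the following facts of semialgebraic geometry ([6,13]). A semialgebraic family of nonempty sets has a semialgebraic selection. Near $0^+$, a semialgebraic function of one variable is constant or strictly monotone, and it is either zero or asymptotic to $c\rho^\beta$ with $c\ne0$.

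**Lemma 3** *Let $r\in\{1,2\}$, let $P\subseteq\mathbb R^N$ be a polyhedral cone, and let $\tau$ be a linear form. Let $q_1,\dots,q_r$ be polynomials of degree at most two that vanish at $0$, and put $W=\{z\in P:q_1(z)=\dots=q_r(z)=0\}$.*

*If $0$ is in the closure of $\{z\in W:\tau(z)>0\}$, then there are $c>0$ and $z_j\in W\setminus\{0\}$ such that $z_j\to0$ and $\tau(z_j)\ge c\|z_j\|^{\kappa_r}$.*

*Proof* We apply the Newton polygon method to an extremal curve, and we read its optimality conditions on a graph.

*Step 1: an extremal curve.* The function

$$T(\rho)=\max\{\tau(z):z\in W,\ \|z\|_\infty\le\rho\},\qquad\rho>0,$$

is semialgebraic, positive, and tends to $0$ as $\rho\to0^+$. So it is strictly increasing for small $\rho$, and every maximizer has $\|z\|_\infty=\rho$. Choose a semialgebraic maximizer $z(\rho)$. Let $E$ be the common kernel of the linear forms that vanish on $z(\rho)$ for all small $\rho$.

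Each inequality defining $P$ or the cube is either active for all small $\rho$ or inactive for all small $\rho$. The active forms of $P$ vanish on $E$. The active forms of the cube coincide on $E$ with a single form $\ell$. Hence $z(\rho)$ is a local maximizer of $\tau$ on

$$\{z\in E:\ \ell(z)=\rho,\ q_1(z)=\dots=q_r(z)=0\}. \tag{5}$$

Along the curve, every nonzero linear form on $E$ is asymptotic to $c\rho^\beta$ for some $\beta\ge1$, which we call its order. For each order $\beta$ that occurs, choose a form $x_\beta$ with $x_\beta(z(\rho))\sim\rho^\beta$. These forms are coordinates on $E$. Indeed, forms of distinct orders are independent, and a leading term can always be removed by subtracting a multiple of some $x_\beta$.

Let $\omega$ be the order of $\tau$. It suffices to prove that $\omega\le\kappa_r$. We may assume that $\omega>1$, that $x_1=\ell$, and that $x_\omega$ is a positive multiple of $\tau$.

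*Step 2: initial forms.* Put $x_0=1$. On $E$, each $q_l$ is a combination of monomials $x_\alpha x_\beta$, and we give such a monomial the weight $\alpha+\beta$. The monomial $x_0^2$ does not occur.

The restrictions of the $q_l$ to $E$ are not all zero, since $\tau$ has a local maximum on (5). Replace them by a basis of their span. Let $q_l^0$ be the sum of the terms of $q_l$ of least weight $a_l$, regarded as a quadratic form in variables $X_0,X_1,\dots$. We may assume that the $q_l^0$ are linearly independent. Indeed, if two of them are proportional, subtracting a multiple of one polynomial from the other makes the two least weights different.

Substitute $x_\beta=\rho^\beta X_\beta$. As $\rho\to0$, the polynomials $\rho^{-a_l}q_l$ converge coefficientwise to $q_l^0$, and the rescaled maximizer converges to $\mathbf 1=(1,\dots,1)$. In particular, $q_l^0(\mathbf 1)=0$.

To a nonzero combination $L=\sum_l\nu_lq_l^0$ we associate a graph. Its vertices are the indices that occur in $L$. It has an edge $\{\alpha,\beta\}$ for each monomial $X_\alpha X_\beta$ of $L$, and this edge is a loop if $\alpha=\beta$. Put

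$$\deg(\beta)=\frac{\partial L}{\partial X_\beta}(\mathbf 1).$$

This is the sum of the coefficients of the edges at $\beta$, with loops counted twice. Euler's identities for ordinary and weighted homogeneity give

$$\sum_\beta\deg(\beta)=0,\qquad\sum_\beta\beta\deg(\beta)=0. \tag{6}$$

The edges have at most two different weights, and each vertex lies on at most one edge of each weight. Some vertex lies on exactly one edge. Otherwise there would be two weights $a<b$, and the least vertex $\alpha$ and the greatest vertex $\beta$ would satisfy $b-\alpha\le\beta$ and $a-\beta\ge\alpha$, which gives $b\le a$.

Thus some degree is nonzero. By (6), $\deg(\beta)\ne0$ for some $\beta>1$. Since $L$ was arbitrary, the gradients of the $q_l^0$ at $\mathbf 1$ with respect to the variables $X_\beta$, $\beta>1$, are linearly independent.

*Step 3: optimality conditions.* In the rescaled problem (5), we maximize $X_\omega$ with $X_0=X_1=1$. By Step 2, its constraints are regular at the maximizer for small $\rho$, and the multipliers and the tangent spaces converge as $\rho\to0$. We pass to the limit in the classical first and second-order necessary conditions. This gives a combination $L=\sum_l\nu_lq_l^0$ such that $\deg(\omega)=1$, $\deg(\beta)=0$ for $\beta\notin\{0,1,\omega\}$, and

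$$L(\xi)\ge0\quad\text{whenever }\xi_0=\xi_1=0\text{ and }(q_l^0)'(\mathbf 1)\xi=0\text{ for all }l. \tag{7}$$

By (6),

$$\deg(0)=\omega-1,\qquad\deg(1)=-\omega,\qquad\deg(\omega)=1. \tag{8}$$

We call the vertices $0,1,\omega$ *special*, and the other vertices *ordinary*.

Suppose that all edges have the same weight $a$, as is the case when $r=1$. Then every vertex has nonzero degree, so the vertices are $0,1,\omega$. The reflection $\beta\mapsto a-\beta$ permutes them, and therefore $\omega=2$.

It remains to treat the case of two weights $a<b$. Then $r=2$ and $\nu_1\nu_2\ne0$. Put $\Delta=b-a$.

*Step 4: structure of the graph.* The weights alternate along a path, so every two steps translate the vertex by the same number, $\Delta$ or $-\Delta$. Hence there are no cycles other than loops, and each component is a path.

A loop can occur only at $\zeta=a/2$ or $\zeta=b/2$. Starting from the loop, its component is an initial segment of

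$$\zeta,\ \zeta+\Delta,\ \zeta-\Delta,\ \zeta+2\Delta,\ \zeta-2\Delta,\dots$$

if $\zeta=a/2$, and of the same sequence with $-\Delta$ in place of $\Delta$ if $\zeta=b/2$. Such a component has exactly one loop, and its vertices are consecutive terms of the progression $\zeta+\Delta\mathbb Z$. Any two of its vertices with sum $b$ are joined by an edge.

We claim that

$$\text{there are no two disjoint non-loop edges whose four endpoints are ordinary.} \tag{9}$$

Suppose that $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ are such edges. By the description of the components, we can label the endpoints so that the restriction of $L$ to these four variables is

$$X_{\alpha'}(c_1X_\alpha+c_2X_{\alpha'}+c_3X_\beta)+X_{\beta'}(c_4X_\beta+c_5X_{\beta'}),\qquad c_1c_4\ne0.$$

The four linear factors are independent, so this form is negative definite on a two-dimensional subspace. That subspace contains a vector $\xi\ne0$ with $(q_1^0)'(\mathbf 1)\xi=0$. Ordinary vertices have degree zero, so $L'(\mathbf 1)\xi=0$, and hence $(q_2^0)'(\mathbf 1)\xi=0$. This contradicts (7) and proves (9).

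*Step 5: the bound.* Suppose that $\omega>6$. Since $\omega$ lies on an edge, $b\ge\omega>6$.

We first show that every special vertex lies in a component with a loop. A component without a loop is bipartite, and the sums of the degrees over its two classes are equal. By (8), if it contains a special vertex, then it contains all three, and they lie in the same class. The path from $0$ to $1$ then passes through $\Delta$. There are no vertices strictly between $0$ and $1$, so $\Delta=1$. The path from $1$ to $\omega$ then has $2\omega-3>4$ consecutive ordinary vertices, which contradicts (9).

The component of $0$ thus has a loop, which is not at $0$, and it contains $a$ or $b$. Hence $a$ is a multiple of $\Delta$, and this component contains $0,\Delta,\dots,a$. In particular, $\Delta\ge1$.

If $\Delta>1$, then $1$ lies in the component of the other loop. The two loops differ by $\Delta/2$, so $1\equiv\Delta/2\pmod\Delta$, which forces $\Delta=2$. In this case $a$ is even. The component of $1$ contains $a-1$ or $a+1$, so it contains $1,3,\dots,a-1$.

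Therefore $\Delta\in\{1,2\}$, $b\ge7$ is an integer divisible by $\Delta$, and all integers in $[0,a]$ are vertices. Those that are congruent modulo $\Delta$ lie in the same component. By Step 4, the graph contains the edges

$$\{2,b-2\},\qquad\{3,b-3\},\qquad\text{and, if }b\ge9,\quad\{4,b-4\}.$$

If $b\le8$, the first two edges have ordinary endpoints, because $\omega>6$. If $b\ge9$, the three edges are disjoint, and $\omega$ lies on at most one of them. Both cases contradict (9). Hence $\omega\le6$. □

**Theorem 3** *Assume (H) with $r\in\{1,2\}$. If $(C_1)$ holds in the direction $v\in\mathcal K$, then*

$$\gamma(v)=\gamma_{\kappa_r}(v),\qquad\text{where }\kappa_1=2,\ \kappa_2=6.$$

*Consequently, if $(C_1)$ holds in every direction of $\mathcal K$ and $\kappa\ge\kappa_r$, then $\bar x$ is a strict local minimum of order two if and only if it passes $(T_\kappa)$.*

*Proof* Let $\theta>\theta'>\gamma(v)$ be real numbers, and let $w$ be given by $(C_1)$. Take a tangent sequence with $2F(x_j)/t_j^2\le\theta'$. By Lemma 2, there are $d_j\to0$ with $Q(v+d_j)=0$ and

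$$2f_k'd_j+t_j\big(f_k[v,w]-\theta'\big)\le o(t_j),\qquad 2g_i'd_j+t_j\,g_i[v,w]\le o(t_j).$$

Since $\theta'<\theta$ and $g_i[v,w]<0$, we can choose first $\varepsilon>0$ and then $\delta>0$ such that

$$(1+\varepsilon)\big(f_k[v,w]-\theta\big)<f_k[v,w]-\theta',\qquad(1+\varepsilon)\big(g_i[v,w]+\delta\big)<g_i[v,w].$$

For large $j$, the points $(d_j,(1+\varepsilon)t_j)$ then belong to the polyhedral cone

$$P=\big\{(d,t):\ 2f_k'd+t(f_k[v,w]-\theta)\le0\ \ \forall k,\quad 2g_i'd+t(g_i[v,w]+\delta)\le0\ \ \forall i\big\}.$$

We apply Lemma 3 to $P$, to $\tau(d,t)=t$, and to the $r$ components of $Q(v+d)$. It gives a new sequence $(d_j,t_j)\to0$ in $P$ with

$$t_j>0,\qquad Q(v+d_j)=0,\qquad\|d_j\|=O\big(t_j^{1/\kappa_r}\big).$$

Let $x_j\in D_h$ be the corresponding points from Lemma 2, i). By (3),

$$2g_i(x_j)/t_j^2\le-\delta+o(1),\qquad 2\big(f_k(x_j)-f_k(\bar x)\big)/t_j^2\le\theta+o(1).$$

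So the sequence is feasible for large $j$, is of type $\kappa_r$, and has growth at most $\theta$. Letting $\theta\downarrow\gamma(v)$, we obtain $\gamma_{\kappa_r}(v)\le\gamma(v)$. The reverse inequality is clear, and Lemma 1 gives the last assertion. □

**Remark 2** Theorems 2 and 3 cover nonsmooth objectives and inequality constraints that are maxima of finitely many twice differentiable functions. Replacing each of them by the list of its pieces active at $\bar x$ changes neither $S$ nor $F$ near $\bar x$. The hypotheses and the multipliers then refer to these pieces.

**Remark 3** Regular equations do not affect the exponents. Suppose that the constraints also include $\tilde h(x)=0$, where $\tilde h$ is of class $C^3$ and $\tilde h'(\bar x)$ is onto. Parametrize $\{\tilde h=0\}$ by a $C^3$ chart. The chart preserves growths, and it preserves types because $t^2=O(t^{1+1/\kappa})$. So Theorem 3 applies whenever the problem in the chart satisfies (H) and $(C_1)$, with $r$ counting only the degenerate equations.

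## 5 Sharpness of the conditions

**Theorem 4** *Let $\kappa\ge1$. In each of the following cases, there is a problem $(P_1)$ without inequality constraints, with polynomial data of degree at most two and satisfying (H), for which $\bar x=0$ passes $(T_\kappa)$ but is not a strict local minimum of order two.*

*i) $r=1$ and $\kappa<2$. Here $\bar x$ is not a weak local minimum.*

*ii) $r=2$ and $\kappa<6$. Here $\bar x$ is a strict local minimum.*

*iii) $r\ge3$ and $\kappa$ is arbitrary. Here $\bar x$ is a strict local minimum.*

*iv) $r\ge4$ and $\kappa$ is arbitrary. Here $\mathcal K$ is a single ray, and $\bar x$ is not a weak local minimum.*

*In iii) and iv), the dimension and the number of objectives depend on $\kappa$.*

*Proof* Case i) is Example 1. The other cases use a common construction.

*The constraints.* Let $x=(x_0,s,y,\eta)$, where $x_0\in\mathbb R$, $s\in\mathbb R^N$, $y\in\mathbb R^r$, and $\eta$ is an $r\times(N+r)$ matrix with rows $\eta_l$. Let $B_l$ be a quadratic form in $(s,y_1,\dots,y_{l-1})$, and put

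$$h_l(x)=x_0y_l-B_l(s,y)+\langle\eta_l,(s,y)\rangle+c_l\|\eta\|^2,\qquad l=1,\dots,r,$$

where $\|\eta\|$ is the Euclidean norm. By Sard's theorem, we can choose $c\in\mathbb R^r$ so that $0$ is a regular value of the restriction of $h$ to $\{\|\eta\|=1\}$. By homogeneity, $h'(x)$ is then onto at every zero of $h$ with $\eta\ne0$.

Consider a nonzero zero of $h$ with $\eta=0$. If $(s,y)\ne0$, the derivative in $\eta$ is onto. Otherwise $x_0\ne0$, and the derivative in $y$ is onto. Since $h''(x,\cdot)=h'(x)$, the map $h$ is 2-regular at $0$.

Define polynomials $Y_l$ on $\mathbb R^N$ recursively by $Y_l(\sigma)=B_l(\sigma,Y_1(\sigma),\dots,Y_{l-1}(\sigma))$. Then

$$\big(t,\ t\sigma,\ tY(\sigma),\ 0\big)\in D_h\quad\text{for all }t\text{ and }\sigma. \tag{10}$$

Let $e_0$ be the unit vector of the $x_0$-axis. Consider a sequence of type $\kappa$ in the direction $e_0$ along which $\eta=O(t^2)$, and put $\sigma=s/x_0$. Dividing the equations by $x_0^2$ gives $y_l/x_0=B_l(\sigma,y/x_0)+o(t)$. By induction on $l$,

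$$x_0=t+o(t),\qquad\sigma=O(t^{1/\kappa}),\qquad y_l=x_0Y_l(\sigma)+o(t^2). \tag{11}$$

*The objectives in ii) and iii).* Put $z=y_2$ in ii) and $z=y_3$ in iii). We take as objectives

$$x_0^2-z,\qquad\|s\|^2+\|y\|^2,\qquad-x_0,\qquad\text{and all the entries of }\eta\text{ and of }-\eta.$$

In ii), we add the objective $-s_2$. These functions are all nonpositive only at $x=0$, so $0$ is a strict local minimum.

If $v\in\mathcal K$ has a nonzero $(s,y)$-component, the second objective gives $\gamma(v)>0$. The only other directions in $\mathcal K$ are the positive multiples of $e_0$. It therefore suffices to show that $\gamma_\kappa(e_0)>0\ge\gamma(e_0)$.

To bound $\gamma_\kappa(e_0)$ from below, we need only consider sequences with $F(x)\le Ct^2$ for some constant $C$. Along these, $\eta=O(t^2)$, so (11) holds. We will show that $z\le o(t^2)$. The first objective then gives $\gamma_\kappa(e_0)\ge2$.

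*Case ii).* Let $N=3$ and

$$B_1=s_1s_3-s_2^2,\qquad B_2=s_2y_1-s_3^2.$$

Then

$$Y_2(\sigma)=-\big(\sigma_3-\tfrac12\sigma_1\sigma_2\big)^2+\tfrac14\sigma_1^2\sigma_2^2-\sigma_2^3.$$

If $\sigma_2\ge0$, maximization in $\sigma_2$ gives $Y_2\le\sigma_1^6/432=O(t^{6/\kappa})=o(t)$. If $\sigma_2<0$, the objective $-s_2$ gives $\sigma_2=O(t)$, so $Y_2\le O(t^2)$. In both cases, $z\le o(t^2)$.

On the other hand, take in (10)

$$\sigma=\big(\rho,\ \rho^2/6,\ \rho^3/12\big),\qquad t=Y_2(\sigma)=\rho^6/432,\qquad\rho\to0^+.$$

The first objective vanishes, the second is $o(t^2)$, and the others are nonpositive. Hence $\gamma(e_0)\le0$.

*Case iii).* Choose $N\ge2$ with $2N>\kappa$. Chains of equations are the usual source of large Łojasiewicz exponents (see [3,18]). We encode the chain $\sigma_{j+1}=\sigma_1\sigma_j$ in three quadrics by Horner's rule. With sums over $1\le j\le N-1$, put

$$B_1=\sum s_j^2,\qquad B_2=2\sum s_js_{j+1}-s_1y_1,\qquad B_3=s_1y_2-\sum s_{j+1}^2+\tfrac12s_N^2,$$

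and $B_l=0$ for $l>3$. Writing $\delta_j=\sigma_{j+1}-\sigma_1\sigma_j$, we have

$$Y_3(\sigma)=\tfrac12\sigma_N^2-\|\delta\|^2,\qquad\sigma_N=\sigma_1^N+\sum\sigma_1^{N-1-j}\delta_j.$$

For $|\sigma_1|\le\frac12$, the square of the last sum is at most $\frac43\|\delta\|^2$. Thus $\sigma_N^2\le3\sigma_1^{2N}+2\|\delta\|^2$, and

$$\tfrac12\sigma_N^2-\|\delta\|^2\le\tfrac32\sigma_1^{2N}=O(t^{2N/\kappa})=o(t). \tag{12}$$

So $z\le o(t^2)$. Taking $\sigma_j=\rho^j$ and $t=Y_3(\sigma)=\rho^{2N}/2$ in (10), we obtain $\gamma(e_0)\le0$ as before.

*Case iv).* We modify the forms of case iii) by deleting $\frac12s_N^2$ from $B_3$ and putting $B_4=s_N^2$. Then $Y_3=-\|\delta\|^2$ and $Y_4=\sigma_N^2$. We take as objectives

$$x_0^2-y_3-\tfrac12y_4,\qquad y_4-y_3-3x_0^2,\qquad\pm s_j-x_0,\qquad\pm y_l-x_0,\qquad\pm\eta_{lj}-x_0^2.$$

Every direction in $\mathcal K$ has $\eta=0$ and $x_0>0$. If we normalize it by $x_0=1$, then $y=Y(s)$, and the second objective gives $s_N^2+\|\delta\|^2\le0$. This forces $s=0$. So $\mathcal K$ is the ray through $e_0$. By (11) and (12), the first objective again gives $\gamma_\kappa(e_0)\ge2$.

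Finally, take $\sigma_j=\rho^j$ and $t=\frac25\rho^{2N}$ in (10). The first two objectives equal $-t^2/4$ and $-t^2/2$, and the others are negative for small $\rho>0$. Hence $0$ is not a weak local minimum. □

## 6 Conclusions

We considered problem $(P_1)$ in finite dimensions, under the smoothness and 2-regularity hypothesis (H) and the constraint qualification $(C_1)$. In this setting, the parabolic conditions of [12] do not characterize strict local minima of order two. Deviations of order $t^{3/2}$ from the critical rays give a characterization for one degenerate equation, and deviations of order $t^{7/6}$ give one for two equations. Both exponents are optimal. For three or more equations, no exponent is valid in all dimensions. For one equation, the characterization is a multiplier rule with one additional sign condition.

Our sufficient conditions extend to finite maxima of twice differentiable functions, but we do not claim them for general locally Lipschitz data. For $r=2$ and $r=3$, we have not determined the least $\kappa$, if there is one, for which $(T_\kappa)$ guarantees a weak local minimum.
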